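# MINIMAX TESTS ON DYNAMIC SCORES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study tests on the score functions of the dynamic Bradley-Terry model with $n$ items. Lu, Shi, Tian and Song gave consistent tests of whether one score is constant and whether two scores coincide, under conditions that require more than $n^{1/4}$ comparisons per compared pair. We construct tests that need only one comparison per pair and remain valid on Erdős-Rényi graphs of logarithmic degree. They attain the exact asymptotic minimax power against Sobolev alternatives. We then solve the problem, left open by those authors, of testing all $n$ scores at once. On every graph with at least two comparisons per compared pair, the minimax separation is, up to constants, an explicit function of the degree sequence. It is attained by a test whose level holds in finite samples. On Erdős-Rényi graphs we also find the separation rate for every number of dynamic items.

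*Key words and phrases:* Bradley-Terry model, Comparison graph, Minimax testing, Time-varying test, U-statistic.

## 1. Introduction

Pairwise comparisons in sports and recommender systems usually carry timestamps. The Bradley-Terry (BT) model (Bradley and Terry, 1952) has accordingly been extended to scores that move smoothly in time, and their estimation is studied by Bong et al. (2020), Karlé and Tyagi (2023) and Tian et al. (2024). A dynamic fit is less precise than a static one, so one should first ask whether the scores move at all.

The closest work is *Tests on Dynamic Ranking* by Lu, Shi, Tian and Song, called LSTS below. Their Theorem 1 tests the constancy of one score, and their Theorem 2 tests the equality of two scores. Both give a normal null limit and consistency, but no separation rate or optimality statement. With $M$ comparisons per compared pair, their bandwidth conditions $nMh^5\to0$ and $Mh/\log n\to\infty$ force $M\gg n^{1/4}$. Their Remark 3 leaves open a joint test of a diverging number of scores, and points to the case of few dynamic items as a difficulty. Other work on comparison data treats two-sample testing (Rastogi et al., 2022), abrupt changes (Li et al., 2022) and the fit of a static model (Makur and Singh, 2024).

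For both hypotheses of LSTS, we find the exact asymptotic minimax power and attain it for every $M\ge1$. For the joint hypothesis, we find the minimax separation without assuming connectivity, a spectral gap or comparable degrees. On Erdős-Rényi graphs we also find its dependence on the number of dynamic items. To our knowledge, these are the first optimality results for the three problems.

Several ingredients are borrowed. The optimal weights and constant for Gaussian signal detection are due to Ermakov (1990); see Ingster and Suslina (2003), whose random-sign priors we also use. Ingster and Sapatinas (2009) and Comminges and Dalalyan (2013) attain sharp constants in regression by U-statistics, the latter with a pilot sample. Zhang et al. (2025) debias averages of contextual BT score differences by electrical flows, and we use a variant of their correction. Leaving out an item follows Chen et al. (2019), and projection onto score differences follows Jiang et al. (2011). The rate in our Theorem 4 is the one found in Gaussian white noise by Kotekal and Gao (2023), after Ingster and Lepski (2003). These Gaussian results do not cover the BT model, in which the link is nonlinear, the items share observations and the null contains unknown scores.

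Section 2 describes the model. Section 3 treats one or two scores, Section 4 treats all scores jointly, and Section 5 concludes. All proofs are in the supplementary material that follows.

## 2. Dynamic BT Model

The scores are $\pi_i^*(t)=e^{\theta_i(t)}/\sum_je^{\theta_j(t)}$ for $i\in[n]$ and $t\in[0,1]$. The comparisons form the edge set $\mathcal E$ of a multigraph. Items $i$ and $j$ are compared $M_{ij}$ times, and $d_i=\sum_jM_{ij}$. Comparison $e$ has endpoints $e^+,e^-$, with repeated comparisons oriented alike. The incidence matrix $\nabla=(\nabla_{ei})$ acts by $\nabla_ex=x_{e^+}-x_{e^-}$.

We observe a time $t_e$ and an outcome $Y_e$, equal to $1$ if $e^+$ wins and $-1$ otherwise. Given the graph, the pairs $(t_e,Y_e)$ are independent. As in Tian et al. (2024), $t_e$ is uniform on $[0,1]$. The model is
$$E(Y_e\mid t_e=t)=g(\nabla_e\theta(t)),\qquad g(x)=\tanh(x/2).$$

**Assumption (A)**

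(A1). $\sup_t\max_{i,j}|\theta_i(t)-\theta_j(t)|\le b=\log\kappa$ for a constant $\kappa>1$.

(A2). $M_{ij}=A_{ij}\bar M_{ij}$, where $A$ is the adjacency matrix of an Erdős-Rényi graph $\mathcal G_{n,p}$ and the $\bar M_{ij}\in[M,\kappa_1M]$ are fixed integers. Here $M\ge1$, and $np\ge c_0\log n$ for a sufficiently large constant $c_0$. Put $N=npM$ and $\bar d_i=Ed_i$.

(A3). Every pair compared exactly once has effective resistance at most $\gamma^2$, where $\gamma=2\kappa/(1+\kappa)^2$ and each comparison is a unit resistor.

We always assume (A1), and use the other two only where stated. Outside $[-b,b]$ we replace $g$ by its tangent lines, which leaves the model unchanged. Then $g$ is odd, $g'$ is Lipschitz and $\gamma\le g'\le1/2$. On $[-b,b]$ we have $1-g^2=2g'$.

Call a graph *balanced* if $\max_id_i\le2\kappa_1N$ and $\|\nabla x\|^2\ge N\|x\|^2/2$ whenever $\sum_ix_i=0$. Under (A2) the graph is balanced with probability tending to one. This remains true after deleting one or two given items, and after deleting each comparison independently with probability $o(1)$. The degree bound is Chernoff's inequality. The other bound follows from the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1): a sum of independent positive semidefinite matrices of order at most $n$ and norm at most $R$, whose mean has least eigenvalue $\mu$, has least eigenvalue below $(1-\varepsilon)\mu$ with probability at most $ne^{-\varepsilon^2\mu/(2R)}$. On the sum-zero subspace we have $R=2\kappa_1M$ and $\mu\ge(1-o(1))N$.

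Fix an integer $s\ge1$ and let $|f|_s^2=\sum_{r=1}^s\int(f^{(r)})^2$. This form has an orthonormal eigenbasis $\phi_0=1,\phi_1,\ldots$ in $L_2[0,1]$, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. Writing $f_l=\int f\phi_l$, we have
$$|f|_s^2=\sum_l\lambda_lf_l^2,\qquad\lambda_l\sim(\pi l)^{2s},\qquad\sup_t\sum_{l\le J}\phi_l(t)^2\le CJ.\tag{2.1}$$
The second relation follows from the min-max principle, since the periodic functions have codimension $s$ in the Sobolev space. The third holds because interpolation gives $\|f\|_\infty^2\le\|f\|^2+2\|f\|\|f'\|\le CJ\|f\|^2$ on the span of $\phi_0,\ldots,\phi_J$.

Let $V(f)=\int f^2-(\int f)^2$. Let $\Theta_s(L)$ be the set of $\theta$ satisfying (A1) and $\max_i|\theta_i|_s\le L$. Fix $L_0\ge L>0$ and error probabilities $\alpha,\beta>0$ with $\alpha+\beta<1$. Constants $c,C,c_0$ depend only on $s,L,L_0,\kappa,\kappa_1,\alpha,\beta$. The symbol $\|\cdot\|$ denotes the Euclidean, operator or $L_2$ norm.

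## 3. Tests on Individual Score Functions

### 3.1 Test of the Variation of One Score Function

Fix an item $i$ and consider
$$H_{i0}^a:\ \pi_i^*\text{ is constant};\qquad H_{i1}^a:\ \pi_i^*\text{ is not constant}.$$
The other scores may vary under both hypotheses. The null says that $V(f)=0$, where
$$f=\log\frac{\pi_i^*}{1-\pi_i^*}=\theta_i-\log\sum_{j\ne i}e^{\theta_j}.$$
Let $\mathcal E_i$ contain the comparisons involving $i$, oriented so that $e^+=i$, and let $\mathcal E_0$ contain the rest. The statistic is built in three steps. We accept the null if a step is undefined.

1. Mark each comparison independently with probability $\eta=1/\log N$. Cut $[0,1]$ into bins of length $h=1/\lceil N^{2/5}\rceil$. Put $\tilde Y_e(t)=Y_e/(\eta h)$ if $e$ is marked and $t_e$ lies in the bin of $t$, and $\tilde Y_e(t)=0$ otherwise. Subject to $\sum_{j\ne i}\vartheta_j=0$, solve
$$\sum_{e\in\mathcal E_0}\nabla_{ej}\{g(\nabla_e\vartheta)-\tilde Y_e(t)\}=0\quad(j\ne i),\qquad\sum_{e\in\mathcal E_i}\{g(\nabla_e\vartheta)-\tilde Y_e(t)\}=0.$$
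By strong convexity there is a unique solution when $\mathcal E_0$ connects the other items and $\mathcal E_i\neq\emptyset$. Truncate its coordinates to $[-b,b]$ to obtain $\tilde\theta(t)$. Let $\tilde f$ be the plug-in value of $f$, and let $\tilde\pi$ be the probability vector proportional to $(e^{\tilde\theta_j})_{j\ne i}$.

2. Let $\mathcal E_i'$ and $\mathcal E_0'$ be the unmarked parts of $\mathcal E_i$ and $\mathcal E_0$. Let $\mathsf L$ be the Laplacian of $\mathcal E_0'$, with pseudoinverse $\mathsf L^+$. Define the functions of time
$$\dot g_e=g'(\nabla_e\tilde\theta),\qquad\hat v=\frac2{\sum_{e\in\mathcal E_i'}\dot g_e},\qquad a_e=\begin{cases}\dot g_e\hat v/2,&e\in\mathcal E_i',\\ \nabla_e\mathsf L^+(\nu-\tilde\pi),&e\in\mathcal E_0',\end{cases}$$
where $\nu_j$ is the sum of $a_e$ over $e\in\mathcal E_i'$ with $e^-=j$.

3. For unmarked $e$, put $R_e=\{Y_e-g(\nabla_e\tilde\theta(t_e))\}/\dot g_e(t_e)$ and $X_{el}=a_e(t_e)R_e\phi_l(t_e)$. Set $\hat f_l=\tilde f_l+\sum_eX_{el}$. Given $\Lambda>\lambda_1$, let $w_l=(1-\lambda_l/\Lambda)_+$ and $J=\max\{l:w_l>0\}$. The statistic is
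$$T=\frac{\sum_{l=1}^Jw_l(\hat f_l^2-\sum_eX_{el}^2)}{\sqrt2\,\|\hat\Gamma\|_F},\qquad\hat\Gamma=\Big(\sqrt{w_lw_{l'}}\int\hat v\phi_l\phi_{l'}\Big)_{1\le l,l'\le J}.$$

We reject if $T>z_{1-\alpha}$. Let $\mathcal F$ be generated by the graph, the marks and the marked observations. The first lemma shows that the unknown scores leave a bias below the parametric order.

**Lemma 1.** *Assume (A2) and take any sequence $\theta\in\Theta_1(L_0)$. There are $\mathcal F$-measurable functions $r,v$ such that, for all $l,l'\ge0$,*
$$E(\hat f_l\mid\mathcal F)=f_l+r_l,\qquad\sum_eE(X_{el}X_{el'}\mid\mathcal F)=\int v\phi_l\phi_{l'},$$
*with $\|r\|=o_p(N^{-1/2})$ and $\|v-\hat v\|=o_p(N^{-1})$. With probability tending to one, $\hat v\ge c/N$, and each of $v$, $\hat v$, $\max_e|a_e|$ and $\sum_ea_e^2$ is at most $C/N$, uniformly in $t$.*

To state the main result, define
$$\mathcal H(\rho)=\{\theta\in\Theta_1(L_0):|f|_s\le L,\ V(f)\ge\rho^2\},$$
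$$I=\frac{\gamma\bar d_i}2,\qquad u_n^2=\frac{\pi(2s+1)}{(4s+1)^{1+1/(2s)}}\,L^{-1/s}I^2\rho^{4+1/s}.\tag{3.1}$$

**Theorem 1.** *Assume (A2) and let $n\to\infty$.*

*(i) If $J\to\infty$ and $J=o(N^2)$, then $T\xrightarrow{\mathcal D}N(0,1)$ along every sequence in $\Theta_1(L_0)$ satisfying $H_{i0}^a$.*

*(ii) Suppose $\rho\to0$ and $u_n\to u\in(0,\infty]$. The choice $\Lambda=(4s+1)L^2/\rho^2$ meets the conditions in (i), and*
$$\liminf_n\inf_{\theta\in\mathcal H(\rho)}P_\theta(T>z_{1-\alpha})\ge\Phi(u-z_{1-\alpha}).$$

*(iii) In the setting of (ii), every sequence of tests $\varphi_n$ of asymptotic level $\alpha$ satisfies*
$$\limsup_n\inf_{\theta\in\mathcal H(\rho)}E_\theta\varphi_n\le\Phi(u-z_{1-\alpha}).$$
*This holds even for tests that know the functions $\theta_j$, $j\ne i$.*

**Remark 1.** The minimax separation is $\rho\asymp(npM)^{-2s/(4s+1)}$, and not knowing the other $n-1$ functions does not change its constant. Those functions need one derivative, where LSTS assume three. An item may take part in only $O(\log n)$ comparisons. The comparisons in a short time window then form a disconnected graph, which is why Step 1 sums over the whole graph.

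### 3.2 Test of the Equality of Two Score Functions

For $H_0^b:\pi_i^*\equiv\pi_j^*$, put $f=\theta_i-\theta_j$. Carry out Steps 1 and 2 for $i$ with $j$ deleted, and for $j$ with $i$ deleted, using the same marks. Let $\tilde f$ and $a_e$ be the differences of the two versions, a missing weight being zero, and let $\hat v$ be the sum of the two versions. Step 3, with $l$ running from $0$, gives a statistic $T_b$.

**Theorem 2.** *Theorem 1 holds for $H_0^b$ and $T_b$, with $\|f\|^2$ in place of $V(f)$ and $I=\gamma\bar d_i\bar d_j/\{2(\bar d_i+\bar d_j)\}$. In (iii), the tests may know the other $n-2$ functions.*

## 4. Joint Tests on All Score Functions

We now fix the graph, with all $d_i\ge1$, and test $H_0$: every score is constant. Departure from $H_0$ is measured by the total time variance of the log-odds,
$$D(\theta)=\sum_{e\in\mathcal E}V(\nabla_e\theta).$$
On a connected graph, $D(\theta)=0$ exactly under $H_0$. For a class $\Theta$, let $D^*(\Theta)$ be the infimum of all $z$ for which some level-$\alpha$ test has power at least $1-\beta$ on $\{\theta\in\Theta:D(\theta)\ge z\}$.

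### 4.1 Test on an Arbitrary Comparison Graph

Give item $i$ a resolution $J_i\ge1$. For $l\ge1$, let $\Pi_l$ be the orthogonal projection of $\mathbb R^{\mathcal E}$ onto $\{\nabla x:x_i=0\text{ whenever }J_i<l\}$. Obtain $K_l$ from $\Pi_l$ by deleting the diagonal and multiplying each entry that links two comparisons of the same pair $\{i,j\}$ by $M_{ij}/(M_{ij}-1)$. With $Z_{el}=Y_e\phi_l(t_e)$, put
$$U=\sum_{l\ge1}Z_{\cdot l}^\top K_lZ_{\cdot l},\qquad\text{and reject if }\ U>\Big(\frac2\alpha\sum_l\|K_l\|_F^2\Big)^{1/2}.\tag{4.1}$$

**Proposition 1.** *Test (4.1) has level at most $\alpha$ on every graph. Under (A3), its power is at least $1-\beta$ whenever*
$$D(\theta)\ge C\Big\{B+\Big(\sum_iJ_i\Big)^{1/2}\Big\},\qquad B=\sum_id_i\sum_{l>J_i}\theta_{il}^2.$$

Balancing the two terms leads to the quantity
$$\Psi=\Big(\sum_{i=1}^nd_i^{1/(2s+1)}\Big)^{(2s+1)/(4s+1)}.$$

**Theorem 3.** *On every graph, $D^*(\Theta_s(L))\ge c\Psi$. Under (A3), $D^*(\Theta_s(L))\le C\Psi$, and test (4.1) with $J_i=\lceil(d_i\Psi)^{1/(2s+1)}\rceil$ attains this bound.*

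**Remark 2.** Assumption (A3) is vacuous if every compared pair meets at least twice. If all degrees are of order $d$, the separation per comparison is $\Psi/|\mathcal E|\asymp(d\sqrt n)^{-4s/(4s+1)}$. This tends to zero even for bounded $d$, when no score can be estimated consistently.

**Remark 3.** Assumption (A3) cannot simply be dropped. On a star with one comparison per leaf, set $\theta=0$ at the center and give each leaf a fixed small nonconstant function times an independent random sign. Since $g$ is odd, the data have exactly the law they have under $\theta=0$. Yet $D\asymp n\gg\Psi$.

### 4.2 Test against Few Dynamic Items

Let $\Theta_s(L,k)$ contain those $\theta\in\Theta_s(L)$ with at most $k$ nonconstant coordinates. Put
$$x=\log(1+n/k^2),\qquad\tau=(Nx^{2s})^{1/(4s+1)}+x,\qquad J=\lceil(N/\tau)^{1/(2s)}\rceil.$$
If $k\ge\sqrt n$, use (4.1) with all $J_i=J$. If $k<\sqrt n$, split the comparisons by fair coin tosses into $\mathcal E^{(1)}$ and $\mathcal E^{(2)}$, and let
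$$Q_i^{(r)}=\sum_{e\ne e'\in\mathcal E^{(r)}}\nabla_{ei}\nabla_{e'i}\sum_{l=1}^JZ_{el}Z_{e'l}.$$
Select $\hat S=\{i:Q_i^{(1)}>C_1N\tau\}$, and reject if $\sum_{i\in\hat S}Q_i^{(2)}>C_2Nk\tau$.

**Theorem 4.** *Let the graph be balanced, with $N\ge c_0\log n$. For every $1\le k\le n$,*
$$ck\tau\le D^*(\Theta_s(L,k))\le Ck\tau.$$
*The test above attains the upper bound for suitable constants $C_1,C_2$.*

**Remark 4.** The theorem applies under (A2) with probability tending to one. For bounded $k$, the case raised by LSTS, the smallest detectable value of $\sum_iV(\theta_i)$ has order $(\sqrt{\log n}/N)^{4s/(4s+1)}+(\log n)/N$.

## 5. Conclusion

The constancy of one score and the equality of two scores can be tested with exact asymptotic minimax power from one comparison per pair. For the joint test, the degree sequence determines the minimax rate under (A3). The results rely on uniform timestamps. The optimal tuning uses the parameters of the alternative, and we have not studied adaptation to them. The rank confidence bands of LSTS are not treated here.

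## Supplementary Materials

### S1. Proof of Lemma 1

Subtract $(n-1)^{-1}\sum_{j\ne i}\theta_j$ from every coordinate. This preserves $f$ and $\nabla\theta$, and gives $|\theta_j|\le b$ for all $j$. Let $\mathcal A$ be the event that $\mathcal E_0$ and $\mathcal E_0'$ are balanced. Then $P(\mathcal A)\to1$, and both $d_i/\bar d_i$ and $|\mathcal E_i'|/\bar d_i$ tend to one in probability. Sums over $j$ below exclude $i$.

*Average error of the pilot.* Let $\delta=\theta-\vartheta$ and $\Delta_j=\sum_{e\in\mathcal E_0}\nabla_{ej}\{g(\nabla_e\theta)-\tilde Y_e\}$. By the mean value theorem,
$$\sum_{e\in\mathcal E_0}\nabla_{ej}\gamma_e\nabla_e\delta=\Delta_j,\qquad\gamma_e\in[\gamma,1/2].$$
Fix $t$, let $z_j$ be $\delta_j$ minus a median of $(\delta_j)_{j\ne i}$, and put $z_j^\circ=z_j|z_j|$. The vector $z^\circ$ has median zero, so its squared mean is at most its variance. Hence $\|\nabla z^\circ\|^2\ge N\|z^\circ\|^2/4$ on $\mathcal A$. The Cauchy-Schwarz inequality for $\int_y^x2|w|\,dw$ gives $(x-y)(x^3-y^3)\ge\frac34(x|x|-y|y|)^2$. Therefore
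$$\sum_j\Delta_jz_j^3=\sum_e\gamma_e\nabla_ez\,\nabla_e(z^3)\ge cN\sum_jz_j^4.$$
Hölder's inequality and $\sum_j\delta_j=0$ yield $\sum_j\delta_j^4\le16\sum_jz_j^4\le CN^{-4}\sum_j\Delta_j^4$.

Given the graph, the $\tilde Y_e(t)$ are independent, with second moment $(\eta h)^{-1}$ and fourth moment $(\eta h)^{-3}$. The mean of $\tilde Y_e$ is the bin average of $g(\nabla_e\theta)$. It differs from that function by at most $L_0\sqrt h$ uniformly and $L_0h$ in $L_2$, hence by at most $L_0h^{3/4}$ in $L_4$. Expanding the fourth moment of a centered sum gives
$$E\Big(1_{\mathcal A}\frac1n\sum_j\int\delta_j^4\Big)\le C\epsilon_n,\qquad\epsilon_n=h^3+(\eta Nh)^{-2}=o(1/N).\tag{S.1}$$

*Error near item $i$.* The row $(A_{ij})_j$ is independent of the data not involving $i$. If $F_j\ge0$ are functions of those data, Markov's inequality shows that
$$E\Big(1_{\mathcal A}\frac1n\sum_jF_j\Big)\le C\epsilon_n\quad\Longrightarrow\quad\frac1{np}\sum_jA_{ij}F_j=O_p(\epsilon_n).\tag{S.2}$$
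Let $\Delta_i=\sum_{e\in\mathcal E_i}\{g(\nabla_e\theta)-\tilde Y_e\}$. The last equation of Step 1 reads $\sum_{e\in\mathcal E_i}\gamma_e(\delta_i-\delta_{e^-})=\Delta_i$. By Jensen's inequality,
$$\delta_i^4\le CN^{-4}\Delta_i^4+C(np)^{-1}\sum_jA_{ij}\delta_j^4.$$
The moment bound above applies to $\Delta_i$, so (S.2) gives $\int\delta_i^4=O_p(\epsilon_n)$.

Truncation cannot increase any $|\delta_j|$ or $|\delta_i|$. From now on let $\delta=\theta-\tilde\theta$. Then (S.1) still holds, and
$$N^{-1}\sum_{e\in\mathcal E_i}\int(\nabla_e\delta)^4=O_p(\epsilon_n).\tag{S.3}$$

*Weights.* With probability tending to one, uniformly in $t$, we have $\hat v\asymp1/N$, $\nu_j\le CA_{ij}/(np)$ and $\tilde\pi_j\le C/n$. Both $\nu$ and $\tilde\pi$ are probability vectors, so $\|\nu-\tilde\pi\|^2\le C/(np)$. Since $\|\mathsf L^+\|\le2/N$,
$$\max_e|a_e|\le C/N,\qquad\sum_{e\in\mathcal E_i'}a_e^2\le C/N,\qquad\sum_{e\in\mathcal E_0'}a_e^2\le C/(npN).\tag{S.4}$$

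*Bias.* Taylor's formula gives $E(R_e\mid\mathcal F,t_e=t)=\nabla_e\delta(t)+q_e(t)$ with $|q_e|\le C(\nabla_e\delta)^2$. Thus
$$r=\tilde f-f+\sum_ea_e(\nabla_e\delta+q_e).$$
The definition of the weights gives $\sum_ea_e\nabla_e\delta=\delta_i-\sum_j\tilde\pi_j\delta_j$. This equals $f-\tilde f+O(n^{-1}\sum_j\delta_j^2)$, because the Hessian of $\log\sum_je^{x_j}$ has norm at most $C/n$ on $[-b,b]^{n-1}$.

Next, $\sum_{e\in\mathcal E_0'}a_eq_e=(\nu-\tilde\pi)^\top y$, where $y=\mathsf L^+\sum_{e\in\mathcal E_0'}\nabla_e^\top q_e$. On $\mathcal A$,
$$\sum_jy_j^2\le CN^{-1}\sum_{e\in\mathcal E_0'}q_e^2\le C\sum_j\delta_j^4.$$
By Jensen's inequality,
$$r^2\le\frac Cn\sum_j(\delta_j^4+y_j^2)+\frac CN\sum_{e\in\mathcal E_i}(\nabla_e\delta)^4+\frac C{np}\sum_jA_{ij}y_j^2.$$
The vector $y$ uses no data involving $i$. Hence (S.1)–(S.3) give $\|r\|^2=O_p(\epsilon_n)=o_p(1/N)$.

*Variance.* Take $v(t)=\sum_ea_e(t)^2E(R_e^2\mid\mathcal F,t_e=t)$. The residuals are bounded, so $v\le C/N$. Since $1-g^2=2g'$ on $[-b,b]$, the conditional second moment is $2/\dot g_e+O(|\nabla_e\delta|)$. Also $\sum_{e\in\mathcal E_i'}2a_e^2/\dot g_e=\hat v$. By (S.4),
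$$|v-\hat v|\le CN^{-2}\sum_{e\in\mathcal E_i}|\nabla_e\delta|+C/(npN),$$
and (S.3) completes the proof. ∎

### S2. Proofs of Theorems 1 and 2

As $\Lambda\to\infty$, (2.1) and Riemann sums give $J\sim\Lambda^{1/(2s)}/\pi$ and
$$\sum w_l\sim\frac{2sJ}{2s+1},\qquad\sum w_l^2\sim\frac{8s^2J}{(2s+1)(4s+1)},\qquad\sum\lambda_lw_l\sim\frac{\Lambda\sum w_l}{4s+1}.\tag{S.5}$$

*Part (i).* Take any sequence in $\Theta_1(L_0)$, condition on $\mathcal F$, and work on the event in Lemma 1. Write $(\sqrt{w_l}X_{el})_l=\mu_e+\zeta_e$ with $\zeta_e$ centered. Let $\Gamma_e$ be the covariance of $\zeta_e$, and put $\Gamma=\sum_e\Gamma_e$. Lemma 1, Bessel's inequality and (2.1) give
$$\sum_e\|\mu_e\|^2\le\frac CN,\qquad\|\Gamma\|\le\frac CN,\qquad\|\Gamma_e\|\le\frac C{N^2},\qquad\|\zeta_e\|^2\le\frac{CJ}{N^2}.$$
With $m=(\sqrt{w_l}(f_l+r_l))_l$, the numerator of $T$ equals
$$\|m\|^2-\sum_e\|\mu_e\|^2+2\sum_e\langle m-\mu_e,\zeta_e\rangle+Q,\qquad Q=\sum_{e\ne e'}\langle\zeta_e,\zeta_{e'}\rangle.$$
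The two middle terms are $O_p(\|m\|N^{-1/2}+N^{-1})$.

Put $\hat\sigma=\sqrt2\|\hat\Gamma\|_F$. In the positive semidefinite order, $\hat\Gamma$ lies between $\inf\hat v$ and $\sup\hat v$ times $\operatorname{diag}(w_l)$. As $\hat v\le2/(\gamma|\mathcal E_i'|)$,
$$\hat\sigma\asymp\sqrt J/N,\qquad\hat\sigma\le(1+o_p(1))I^{-1}\Big(2\sum w_l^2\Big)^{1/2}.\tag{S.6}$$
Bessel's inequality and (2.1) also give
$$\|\Gamma-\hat\Gamma\|_F\le C\sqrt J\|v-\hat v\|+C/N=o_p(\hat\sigma).\tag{S.7}$$
Since $\sum_e\|\Gamma_e\|_F^2\le CJ/N^3$, we get $\operatorname{Var}Q=2\|\Gamma\|_F^2-2\sum_e\|\Gamma_e\|_F^2=(1+o_p(1))\hat\sigma^2$.

We use de Jong (1987, Proposition 3.2). A sum of degenerate symmetric pair kernels $W_{ee'}$ of independent variables is asymptotically normal after standardization if the three sums
$$\sum EW_{e_1e_2}^4,\qquad\sum EW_{e_1e_2}^2W_{e_1e_3}^2,\qquad\sum EW_{e_1e_2}W_{e_2e_3}W_{e_3e_4}W_{e_4e_1},$$
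over distinct indices, are negligible relative to its squared variance.

Take $W_{ee'}=\langle\zeta_e,\zeta_{e'}\rangle$. The first sum is at most $CJ^2N^{-4}\|\Gamma\|_F^2$. The second is at most $\sum_eE(\zeta_e^\top\Gamma\zeta_e)^2\le CJN^{-3}\|\Gamma\|_F^2$.

For the third, let $G$ have blocks $\Gamma_e^{1/2}\Gamma_{e'}^{1/2}1(e\ne e')$. Then $\|G\|\le\|\Gamma\|$ and $\|G\|_F\le\|\Gamma\|_F$. The third sum is $\operatorname{tr}G^4$ with the terms $e_1=e_3$ or $e_2=e_4$ removed. Those terms are nonnegative, and each of the two families sums to $\sum_e\|(G^2)_{ee}\|_F^2\le\operatorname{tr}G^4$. The third sum is therefore $O(N^{-2}\|\Gamma\|_F^2)$.

Relative to $\hat\sigma^4$, the three bounds have orders $J/N^2$, $1/N$ and $1/J$. Hence $Q/\hat\sigma$ is asymptotically standard normal. Using $\|r\|=o_p(N^{-1/2})$ and $\|m\|N^{-1/2}\le J^{-1/4}\|m\|^2+J^{1/4}/N$, we obtain
$$T=(1+o_p(1))\frac{\sum_{l=1}^Jw_lf_l^2}{\hat\sigma}+Z_n,\qquad Z_n\xrightarrow{\mathcal D}N(0,1).\tag{S.8}$$
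Under the null the first term vanishes, which proves (i).

*Part (ii).* Here $J\asymp\rho^{-1/s}\to\infty$ and $J=O(N^{2/(4s+1)})$. On $\mathcal H(\rho)$,
$$\sum w_lf_l^2\ge\rho^2-L^2/\Lambda=4s\rho^2/(4s+1).$$
By (S.5) and (S.6), the first term of (S.8) is at least
$$(1+o_p(1))I\rho^2\Big\{\frac{2s+1}{(4s+1)J}\Big\}^{1/2}=(1+o_p(1))u_n.$$
This holds along every sequence in $\mathcal H(\rho)$, which proves (ii).

*Part (iii).* We may assume $u<\infty$, so $\rho\asymp N^{-2s/(4s+1)}$. Fix a small $\varepsilon>0$. Put $b'=(1-\varepsilon)b$ and $I'=g'(b')\bar d_i/2$, and define $w_l$ and $T$ with $\Lambda=(1-\varepsilon)(4s+1)L^2/\rho^2$.

Set $\theta_j=0$ for $j\ne i$. Under $P_0$ take $\theta_i=b'$. Under the alternative take $\theta_i=b'+\chi$, where
$$\chi=\sum_{l=1}^J\xi_lc_l\phi_l,\qquad c_l^2=\rho^2w_l\Big/\sum w_{l'},$$
and the $\xi_l$ are independent fair signs. Then $V(f)=\rho^2$, $|f|_s^2\to(1-\varepsilon)L^2$ and $\|\chi\|_\infty^2\le CJ\rho^2\to0$. So $\theta\in\mathcal H(\rho)$ for large $n$.

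We have $E\int\chi^4\le3\int(\sum c_l^2\phi_l^2)^2\le C\rho^4$. Condition the prior on $\int\chi^4\le\rho^4\log N$, an event of probability tending to one. Let $P_1$ be the resulting mixture and $\mathcal L=dP_1/dP_0$. Define $u'>0$ by $u'^2=\lim\frac12I'^2\sum c_l^4$. By (S.5), $u'\to u$ as $\varepsilon\to0$.

For two draws $\chi,\chi'$, the null expectation of the product of the likelihood ratios of one comparison in $\mathcal E_i$ is
$$1+\frac{\langle g(b'+\chi)-g(b'),\,g(b'+\chi')-g(b')\rangle}{1-g(b')^2}=1+\frac{g'(b')}2\sum_lc_l^2\xi_l\xi_l'+O(\rho^3\log N).$$
The error is $o(1/N)$, since $\rho=O(N^{-2/5})$. The event $\mathcal B=\{|d_i/\bar d_i-1|\le(np)^{-1/4}\}$ has probability tending to one. The inequalities $1+z\le e^z$ and $\cosh z\le e^{z^2/2}$ give
$$\limsup E_0(\mathcal L^21_{\mathcal B})\le e^{u'^2}.\tag{S.9}$$

Along every sequence of signs, (S.3) implies $\|\hat v-1/I'\|=o_p(1/N)$. The argument for (S.7) then gives $\hat\sigma=(1+o_p(1))(2\sum w_l^2)^{1/2}/I'$. By (S.8), $T$ converges to $N(0,1)$ under $P_0$ and to $N(u',1)$ under $P_1$.

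We finish with the projection argument of small subgraph conditioning (Janson, 1995). Let $Z\sim N(0,1)$, $\ell(z)=e^{u'z-u'^2/2}$ and $\ell_R=\min(\ell,R)$. Expanding the square, and using (S.9) and the two limits of $T$, we get
$$\limsup E_0\{\mathcal L1_{\mathcal B}-\ell_R(T)\}^2\le E\{\ell(Z)-\ell_R(Z)\}^2.$$
The right side vanishes as $R\to\infty$. With $a=\ell(z_{1-\alpha})$, every test satisfies $\varphi_n\ell_R(T)\le a\varphi_n+(\ell_R(T)-a)_+$. Therefore
$$\limsup E_1\varphi_n\le a\alpha+E(\ell(Z)-a)_+=\Phi(u'-z_{1-\alpha}).$$
Letting $\varepsilon\to0$ proves Theorem 1. ∎

*Theorem 2.* Apply Lemma 1 to each of the two constructions. They share the pilot for the other $n-2$ items, so the two biases subtract. The sets $\mathcal E_i'$ and $\mathcal E_j'$ are disjoint, and by (S.4) the common set $\mathcal E_0'$ contributes $o(1/N)$ to $v$. Lemma 1 thus holds for the new $f$ and $\hat v$, and $\sup\hat v\le(1+o_p(1))/I$. The proofs of (i) and (ii) apply with $l=0$ included.

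For (iii), include $l=0$ in $\chi$ and put $o=\bar d_j/(\bar d_i+\bar d_j)$. Take $\theta_i=b'+o\chi$ and $\theta_j=b'-(1-o)\chi$, with all other coordinates zero, so that $f=\chi$. The null is $\chi=0$. Let $\mathcal B$ restrict both degrees. In the exponent leading to (S.9), the coefficient of $\sum c_l^2\xi_l\xi_l'$ becomes
$$\frac{g'(b')}2\{o^2d_i+(1-o)^2d_j\}+O(M)\sim\frac{g'(b')}2\,\frac{\bar d_i\bar d_j}{\bar d_i+\bar d_j}.$$
The term $O(M)=o(N)$ accounts for direct comparisons of $i$ and $j$. With $I'$ equal to the right side, the rest of the proof is unchanged. ∎

### S3. Proofs of Proposition 1 and Theorem 3

From now on $l\ge1$, $\mu_{el}=EZ_{el}$ and $D=D(\theta)$. Since $\gamma\le g'\le1/2$, any random variable $X$ with finite variance satisfies $\operatorname{Var}g(X)\le\operatorname{Var}X/4$ and $\operatorname{Cov}(g(X),X)\ge\gamma\operatorname{Var}X$. Parseval's identity gives
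$$\sum_l\|\mu_{\cdot l}\|^2\le D/4,\qquad\sum_l\langle\mu_{\cdot l},\nabla\theta_{\cdot l}\rangle\ge\gamma D.\tag{S.10}$$
The vectors $Z_{e\cdot}$ are independent, with second moment matrix equal to the identity. For any finitely many symmetric $K_l$ with zero diagonal, splitting $U$ into its constant, linear and degenerate parts gives
$$EU=\sum_l\mu_{\cdot l}^\top K_l\mu_{\cdot l},\qquad\operatorname{Var}U\le\sum_l\big(2\|K_l\|_F^2+4\|K_l\mu_{\cdot l}\|^2\big).\tag{S.11}$$

*Proposition 1.* Under $H_0$ we have $\mu=0$, and Chebyshev's inequality gives the level.

Setting $\theta_{il}$ to zero for $l>J_i$ shows that $\sum_l\|\nabla\theta_{\cdot l}-\Pi_l\nabla\theta_{\cdot l}\|^2\le2B$. By (S.10),
$$\gamma D\le\Big(D\sum_l\|\Pi_l\mu_{\cdot l}\|^2\Big)^{1/2}+(BD/2)^{1/2}.$$
If $B\le\gamma^2D/8$, it follows that $\sum_l\|\Pi_l\mu_{\cdot l}\|^2\ge\gamma^2D/2$.

Comparisons of the same pair have equal means and equal rows of $\Pi_l$. The factor $M_{ij}/(M_{ij}-1)$ therefore restores their deleted diagonal terms exactly, and
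$$\mu_{\cdot l}^\top K_l\mu_{\cdot l}=\|\Pi_l\mu_{\cdot l}\|^2-\sum_{e:\,M_{e^+e^-}=1}(\Pi_l)_{ee}\mu_{el}^2.$$
The effective resistance of $e$ is the $e$th diagonal entry of the projection onto the whole range of $\nabla$, so it bounds $(\Pi_l)_{ee}$. By (A3) and (S.10), $EU\ge\gamma^2D/4$.

Also $\sum_l\|K_l\|_F^2\le4\sum_l\operatorname{rank}\Pi_l\le4\sum_iJ_i$. The absolute row sums of $K_l-\Pi_l$ are at most $2$, so $\|K_l\|\le3$. Hence $\operatorname{Var}U\le8\sum_iJ_i+9D$, and Chebyshev's inequality gives the power. ∎

*Theorem 3, upper bound.* We have $\sum_i(d_i\Psi)^{1/(2s+1)}=\Psi^2$ and $d_i\Psi\ge1$. Thus $\Psi^2\le\sum_iJ_i\le2\Psi^2$, and $B\le C\sum_id_iJ_i^{-2s}\le C\Psi$. Proposition 1 applies.

*Theorem 3, lower bound.* Take the null $\theta=0$. For any prior, with independent draws $\theta,\theta'$, the likelihood ratio of the mixture satisfies
$$E_0\mathcal L^2=E\prod_e\{1+\langle g(\nabla_e\theta),g(\nabla_e\theta')\rangle\}\le Ee^\Xi,\qquad\Xi=\sum_e\langle g(\nabla_e\theta),g(\nabla_e\theta')\rangle.\tag{S.12}$$
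A level-$\alpha$ test has average power at most $\alpha+(E_0\mathcal L^2-1)^{1/2}$. It suffices to make (S.12) close to one.

Fix a smooth $\psi$ supported in $(0,1)$ with $\int\psi=0$ and $\int\psi^2=1$. With independent fair signs $\xi_{im}$, let
$$\theta_i(t)=\sum_{m=1}^{J_i}\xi_{im}\sqrt{\omega_iJ_i}\,\psi(J_it-m+1).\tag{S.13}$$
Then $\|\theta_i\|_\infty^2\le|\theta_i|_s^2\le C\omega_iJ_i^{2s+1}$. So $\theta\in\Theta_s(L)$ if $\max_i\omega_iJ_i^{2s+1}$ is small enough.

The link is exactly linear in the signs. Indeed, since $g$ is odd, any two signs $\xi_1,\xi_2$ satisfy
$$g(\xi_1y-\xi_2z)=\xi_1g_0(y,z)-\xi_2g_0(z,y),\qquad g_0(y,z)=\frac{g(z+y)-g(z-y)}2,\tag{S.14}$$
and $|g_0(y,z)|\le|y|/2$. At each time, at most one bump of each item is nonzero. Hence $(g(\nabla_e\theta))_e=F\xi$ for a linear map $F$ into $L_2^{\mathcal E}$ with $\|F\|^2\le\max_id_i\omega_i$. Thus $\Xi=\xi^\top H\xi'$ with $H=F^*F$.

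Replacing first $\xi'$ and then $\xi$ by Gaussian vectors, through $\cosh z\le e^{z^2/2}$, shows that any matrix $H$ with $\|H\|\le1/2$ satisfies
$$Ee^{\xi^\top H\xi'}\le\det(\mathrm{Id}-H^\top H)^{-1/2}\le e^{\|H\|_F^2}.\tag{S.15}$$

Take $J_i$ as in the theorem and $\omega_i=\varepsilon/(d_i\Psi)$, with $\varepsilon$ a small constant. Then $\omega_iJ_i^{2s+1}\le C\varepsilon$ and $\|H\|\le\varepsilon/\Psi$. As $H$ has order $\sum_iJ_i\le2\Psi^2$, we get $\|H\|_F^2\le2\varepsilon^2$.

The quantity $D(\theta)$ is a nonnegative quadratic form in $\xi$, with mean $\sum_id_i\omega_iJ_i\ge\varepsilon\Psi$. Its second moment is at most three times its squared mean. By the Paley-Zygmund inequality, $P(D\ge\varepsilon\Psi/2)\ge1/12$. Condition the prior on this event, which is invariant under $\xi\mapsto-\xi$. For the conditioned prior,
$$E_0\mathcal L^2-1\le144\,E(\cosh\Xi-1)\le144(e^{2\varepsilon^2}-1),$$
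where the middle expectation is unconditioned. A small $\varepsilon$ completes the proof. ∎

### S4. Proof of Theorem 4

Since $x\le N$, we have $\tau\le2N$ and $J\le C(N/\tau)^{1/(2s)}$. Consequently
$$NJ^{-2s}\le\tau,\qquad Jx\le C\tau^2,\qquad Jx\le CN.\tag{S.16}$$
With all $J_i=J$, this gives $B\le Ck\tau$. Balance also implies that
$$\|\nabla y\|^2\ge\tfrac12N(1-k/n)\|y\|^2\quad\text{if }y\text{ has at most }k\text{ nonzero entries}.\tag{S.17}$$

*Upper bound for $k\ge\sqrt n$.* All effective resistances are at most $4/N$, so (A3) holds. Moreover $nJ\le Ck^2xJ\le Ck^2\tau^2$. Proposition 1 applies.

*Upper bound for $k<\sqrt n$.* Now $\tau\ge x\ge\log2$, so $J\le C\tau^2$. Put $m_i^{(r)}=\sum_{e\in\mathcal E^{(r)}}\nabla_{ei}(\mu_{el})_{l\le J}$. By (S.10), $\sum_i\|m_i^{(r)}\|^2\le CND$. Given the split, (S.11) shows that
$$\|m_i^{(1)}\|^2-CN\le EQ_i^{(1)}\le\|m_i^{(1)}\|^2,\qquad\operatorname{Var}Q_i^{(1)}\le C(N^2J+N\|m_i^{(1)}\|^2).\tag{S.18}$$

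We first bound the size of $\hat S$. We use Giné et al. (2000, Theorem 3.3), with the decoupling inequality of de la Peña and Montgomery-Smith (1995). For bounded degenerate symmetric kernels $W_{ee'}$ of independent variables, with probability at least $1-Ce^{-x}$,
$$\Big|\sum_{e\ne e'}W_{ee'}\Big|\le C(b_1x^{1/2}+b_2x+b_3x^{3/2}+b_4x^2).$$
Here $b_1^2=\sum EW_{ee'}^2$, and $b_2$ is the norm of the integral operator with kernels $W_{ee'}$ on the direct sum of the $L_2$ spaces. Further, $b_3^2=\max_e\sup\sum_{e'}E_{e'}W_{ee'}^2$, where $E_{e'}$ integrates variable $e'$, and $b_4=\max\sup|W_{ee'}|$.

The degenerate part of $Q_i^{(1)}$ consists of inner products of at most $CN$ centered vectors, each with covariance at most the identity and squared norm at most $CJ$. Thus $b_1\le CN\sqrt J$, $b_2\le CN$, $b_3\le C\sqrt{NJ}$ and $b_4\le CJ$. By (S.16), the deviation bound is at most $CN\tau$. By Bernstein's inequality, with probability at least $1-e^{-x}$, the linear part is at most
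$$C(\|m_i^{(1)}\|+1)(\sqrt{Nx}+x\sqrt J)\le C(\|m_i^{(1)}\|+1)\sqrt{N\tau}.$$
For large $C_1$, an item with $\|m_i^{(1)}\|^2\le N\tau$ is therefore selected with probability at most $Ce^{-x}$. At most $CD/\tau$ other items exist. Hence $E|\hat S|\le C(k^2+D/\tau)$.

Condition on the split and on the first half. Then $U=\sum_{i\in\hat S}Q_i^{(2)}$ is covered by (S.11), with $J$ equal matrices satisfying $\|K_l\|\le CN$ and $\|K_l\|_F^2\le CN^2|\hat S|$. Its conditional mean $\bar U$ satisfies
$$\bar U\ge\sum_{i\in\hat S}\|m_i^{(2)}\|^2-D/2,\qquad E(U-\bar U)^2\le CN^2(k^2\tau^2+\tau D).\tag{S.19}$$
Under $H_0$ we have $\bar U=D=0$, so a large $C_2$ gives level $\alpha$.

Now let $D\ge C_3k\tau$ with $C_3$ large, and let $S$ be the set of nonconstant coordinates. By (S.10),
$$\sum_{i\in S}\big\langle m_i^{(1)}+m_i^{(2)},(\theta_{il})_{l\le J}\big\rangle\ge\gamma D-(BD/2)^{1/2}\ge\gamma D/2.$$
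By (S.17), $\sum_iV(\theta_i)\le8D/N$. It follows that $\sum_{i\in S}\|m_i^{(1)}+m_i^{(2)}\|^2\ge cND$.

Little of this signal is lost. Averaging over the coin tosses gives
$$E\sum_i\|m_i^{(1)}-m_i^{(2)}\|^2\le D/2.$$
Given the split, we also have $\|m_i^{(1)}\|^2P(i\notin\hat S)\le CN\tau$. This is trivial if $\|m_i^{(1)}\|^2\le CN\tau$, and otherwise follows from (S.18) and Chebyshev's inequality. Hence
$$E\sum_{i\in S\setminus\hat S}\|m_i^{(1)}\|^2\le CNk\tau.$$
For large $c_0$ and $C_3$, both losses are small multiples of $ND$. Markov's inequality and the triangle inequality give $\sum_{i\in\hat S}\|m_i^{(2)}\|^2\ge cND$ with probability at least $1-\beta/2$. By (S.19), the power is at least $1-\beta$.

*Lower bound.* Replacing $k$ by $\min(k,\lfloor n/2\rfloor)$ changes $k\tau$ by a bounded factor, so assume $k\le n/2$. Draw a uniform $k$-subset $S$, and use (S.13) with $J_i=J'$ and $\omega_i=\omega1(i\in S)$. By (S.17), $D\ge NkJ'\omega/4$.

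Let $P_{ij}=\{d_i1(i=j)+M_{ij}\}/(4\kappa_1N)$. This symmetric matrix has row sums at most one. Given two supports $S,S'$, identity (S.14) gives
$$\Xi=\sum_{m=1}^{J'}\xi_{\cdot m}^\top H\xi_{\cdot m}',\qquad|H_{ij}|\le CN\omega P_{ij}1(i\in S,\,j\in S').$$
Put $\Omega=\sum_{i\in S,j\in S'}P_{ij}$. Given $S$, this is the sum of $k$ draws without replacement from $n$ numbers in $[0,1]$ whose total is at most $k$. Sampling with replacement can only increase the expectation of a convex function of the sum (Hoeffding, 1963, Theorem 4). So for $0<a\le1$,
$$Ee^{ax\Omega}\le\Big\{1+\frac kn(e^{ax}-1)\Big\}^k\le e^a,\tag{S.20}$$
where we used $e^{ax}-1\le an/k^2$.

Let $J_0=(N^2/x)^{1/(4s+1)}\ge1$, so that $\tau=\sqrt{J_0x}+x$. If $J_0<x$, take $J'=1$ and $\omega=\varepsilon x/N$. Then $\Xi\le C\varepsilon x\Omega$. If $J_0\ge x$, take $J'=\lceil J_0\rceil$ and $\omega=\varepsilon N^{-1}\sqrt{x/J'}$. Then $\|H\|\le C\varepsilon$, and (S.15) gives
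$$E(e^\Xi\mid S,S')\le e^{J'\|H\|_F^2}\le e^{C\varepsilon^2x\Omega}.$$
In both cases $\omega J'^{2s+1}\le C\varepsilon$ and $D\ge c\varepsilon k\tau$. By (S.12) and (S.20), $E_0\mathcal L^2\le e^{C\varepsilon}$. A small $\varepsilon$ completes the proof. ∎
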